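# Dimension-Free Generalization Bounds for Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound behind Sharpness-Aware Minimization (SAM) grows with the number of parameters. It also gives no advantage to worst-case perturbations over random ones, or to small batches over large ones. We prove bounds for deep ReLU networks that remove these defects. They involve neither the width, nor the input dimension, nor a product of layer norms, and they are polynomial in the depth and in the ratio of the weight norm to the perturbation radius. First, ordinary full-batch sharpness controls the test loss of an explicit Gaussian perturbation of the network. Second, $m$-sharpness controls the test loss of the unperturbed network, at a cost polynomial in $m$. Lower bounds show that the distinctions are necessary. Stability to isotropic noise of the same norm gives no dimension-free guarantee. For the unperturbed network, the required sample size grows at least linearly in $m$ until it is exponential in the depth.

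## 1. Introduction

A long-standing explanation of generalization in neural networks is that good solutions lie in flat regions of the training loss (Hochreiter and Schmidhuber, 1997; Keskar et al., 2017). SAM (Foret et al., 2021) turns this idea into an objective: it minimizes the worst training loss in a ball of radius $\rho$ around the weights $w$. In practice the worst perturbation is computed separately on batches of $m$ examples, and smaller values of $m$ work better.

The theoretical support for this objective is a PAC-Bayes bound with a complexity term of order $p\log(1+\|w\|^2/\rho^2)$, where $p$ is the number of parameters. Andriushchenko and Flammarion (2022) raised two objections to it. The bound is really about isotropic random perturbations, and passing to the worst case only loosens it. Passing to small $m$ loosens it again. It thus favors the methods that perform worst in their experiments. Moreover, for $\|w\|\ge\rho$ it is vacuous once there are more parameters than examples.

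We ask what a small value of the SAM objective guarantees when the network may be arbitrarily wide. Our contributions are as follows.

- We prove a dimension-free bound from full-batch sharpness. Like the PAC-Bayes bound of Foret et al., it concerns a randomly perturbed network. The number of parameters is replaced by a polynomial in the depth and $\|w\|/\rho$.
- We prove a dimension-free bound from $m$-sharpness for the network itself, for every $m$. We also give a bound that is linear in $m$ and holds for general architectures, with the number of neurons in place of the number of weights.
- We prove lower bounds that separate isotropic noise from full-batch sharpness, and full-batch sharpness from $m$-sharpness.

## 2. Background on Sharpness and Generalization

**Related work.** PAC-Bayes bounds connect generalization to stability under weight noise (Dziugaite and Roy, 2017; Neyshabur et al., 2017). Foret et al. (2021) fit isotropic noise inside the ball of radius $\rho$, which is the source of their factor $p$. To reach the unperturbed network, they assume that noise does not lower the test loss. Nagarajan and Kolter (2019) instead control Jacobians and preactivations, and Arora et al. (2018) use noise stability to bound the error of a compressed network.

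The closest result is the all-layer margin bound of Wei and Ma (2020). Their margin allows a separate perturbation for each example, which corresponds to $m=1$. Their bound avoids products of norms, but each layer contributes its entrywise $\ell_1$ norm or $\sqrt{\text{width}}$ times its Frobenius norm. Width-independent Rademacher bounds, in turn, require control of a product of layer norms (Golowich et al., 2018; Hsu et al., 2021; Sellke, 2023; arXiv:2612.08890). Such a product can be exponential in the depth.

Other works study the SAM iterates. They describe its implicit bias (Andriushchenko and Flammarion, 2022; Wen et al., 2023), model the effect of $m$ by stochastic differential equations (Luo et al., 2025), or bound its error on shallow networks (Chen et al., 2023; Sun and Lin, 2026). Our results concern the objectives and apply to any training algorithm.

Our proofs borrow several ideas. Absorbing approximation errors into the perturbation is due to Wei and Ma. Sampling neurons by the norm of their outgoing weights follows Hsu et al. Using Gaussian noise to compose approximations without Lipschitz constants appears in Fathollah Pour and Ashtiani (2022).

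**Networks.** Let $\sigma$ be the ReLU and write $\bar a=(a,1)$. A network of depth $D$ computes

$$a_0=x\in\mathbb R^d,\qquad a_l=\sigma(W_l\bar a_{l-1})\quad(1\le l<D),\qquad f_w(x)=W_D\bar a_{D-1}\in\mathbb R^c .$$

The hidden widths are arbitrary. The last column of $W_l$ is the bias, and $\|w\|^2=\sum_l\|W_l\|_F^2$.

We observe $n\ge2$ i.i.d. examples. The loss $\ell(f_w(x),y)$ is any measurable function with values in $[0,1]$, such as the classification error. We write $\ell_i(w)$ for its value on example $i$ and $L(w)$ for the test loss.

**Sharpness-aware objectives.** For $1\le m\le n$, the $m$-SAM objective is

$$L_m(w)=\binom nm^{-1}\sum_{|I|=m}\ \sup_{\|\delta\|\le\rho}\ \frac1m\sum_{i\in I}\ell_i(w+\delta).$$

It is the training loss plus the $m$-sharpness, and $L_n\le L_m\le L_1$. The assumption that $L_n$ is small, which is the classical notion of a flat minimum, is therefore the weakest one.

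Sharpness changes under rescaling (Dinh et al., 2017), so the radius has to be compared with the weight norm. We fix $B\ge\rho$, consider $\|w\|\le B$, and set

$$R=B/\rho,\qquad k=cDR^2 .$$

If $D\ge R^2$, some layer has norm at most $\rho$, and erasing it makes the network constant. Hence $k\le cR^4$ whenever $L_n(w)$ is below the training loss of every constant predictor.

Throughout, $\lambda\in(0,1]$ and $t>0$ are fixed, and $C$ denotes an absolute constant that may change between occurrences.

## 3. Removing the Dimension from the SAM Bound

We start with full-batch sharpness, where a single perturbation must serve the whole training set.

**Theorem 1.** *Assume $\|x\|\le1$ almost surely. To each $w$ with $\|w\|\le B$ one can assign an explicit Gaussian law $Q_w$, computed without the data, such that $Q_w(\|\delta\|>\rho)\le1/n$ and the following holds. With probability at least $1-e^{-t}$, every such $w$ satisfies*

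$$\mathbb E_{\delta\sim Q_w}L(w+\delta)\ \le\ (1+\lambda)L_n(w)+C\,\frac{k^{12}\log^6(2kn)+t}{\lambda^5\,n}.$$

The proof is in App. B. Several points are worth noting.

- The bound does not depend on the widths or on $d$. It needs no assumption on Jacobians, hidden activations or output margins.
- If noise from $Q_w$ does not lower the test loss, which is the analogue of the assumption of Foret et al., the bound holds for $L(w)$. Theorem 4 shows that it can fail for $L(w)$ otherwise.
- The law $Q_w$ has low rank, is not centered, and depends on $w$. This is how the worst case helps: it controls every noise distribution in the ball, including one chosen after training.

**Idea of the proof.** A layer of bounded Frobenius norm has few large singular values, and we add noise only in those directions. Conditionally on the noisy coordinates, the rest of the network involves only small singular values, so it can be approximated by sampling few neurons. The noise then hides the approximation error, however strongly later layers amplify it.

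For this to work, the noise must be proportional to the activation norm of each example. That norm can be exponentially large, and the perturbation is shared by all examples. We therefore spend part of the radius on rewiring a few neurons of negligible norm so that they compute an upper bound on it.

## 4. Understanding the Role of $m$

### 4.1 Provable Benefit of Small $m$

Theorem 1 already applies to $L_m$, since $L_n\le L_m$. Small $m$ gives something more: the noise can be removed.

**Theorem 2.** *For every data distribution and every $1\le m\le n$, with probability at least $1-e^{-t}$, every $w$ with $\|w\|\le B$ satisfies*

$$L(w)\ \le\ (1+\lambda)L_m(w)+C\,\frac{(mk)^4\log(2kn)+t}{\lambda n}.$$

The inputs need not be bounded here. The proof, in App. C, attaches a short sketch to every network. If two networks share a sketch and their first layers are close on a batch, then a perturbation of norm $\rho$ makes one reproduce the outputs of the other *exactly* on that batch. The examples cannot be treated separately, since their activations may be nearly collinear. We instead match two moments of each hidden layer by convex duality.

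If dependence on the width is acceptable, a shorter argument gives a bound that is linear in $m$ for a much larger class of models. Call a model *sequential* if it has the following form:

- Its parameters are matrices $W_1,\dots,W_D$.
- On each example, $W_l$ multiplies at most $P$ vectors, which are fixed measurable functions of $x$ and of the products formed with earlier matrices.
- Its output is a fixed measurable function of $x$ and of all the products.

This includes any activation, skip connections, layer normalization, convolutions and attention, with $P$ the number of patches or tokens. Let $N$ be the number of rows of $W_1$ plus the total number of rows and columns of $W_2,\dots,W_D$.

**Theorem 3.** *Fix a sequential model and a reference point $w_0$. With probability at least $1-e^{-t}$, every $w$ with $\|w-w_0\|\le B$ satisfies*

$$L(w)\ \le\ (1+\lambda)L_m(w)+C\,\frac{mP(N+\log n)R^2+t}{\lambda n}.$$

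### 4.2 Separating the Three Kinds of Perturbation

The differences between these guarantees are not artifacts of the proofs.

**Theorem 4.** *Consider the loss $\mathbf 1\{yf_w(x)\le0\}$ and inputs of unit norm.*

*(a) For all $n$ and $B\ge\rho$, there is a distribution on which every predictor has test error at least $1/2$ and the following holds with probability at least $0.99$. Some one-layer network with $\|w\|\le B$ has expected training error at most $0.01$ under isotropic Gaussian noise with $\mathbb E\|\delta\|^2=\rho^2$.*

*(b) There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\in(0,1)$, $D\ge4$, $\rho=1/20$, $B^2=6D$, and*

$$16/\varepsilon^2\le m\le n\le c_0\,\varepsilon^3\min\{mD,\,3^D\}.$$

*There are a distribution and an architecture of depth $D$ and hidden width at most two for which, with probability at least $0.99$, some $w$ with $\|w\|\le B$ has $L_m(w)\le\varepsilon$ and $L(w)\ge0.99$.*

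The proof is in App. D. In the setting of (b), the complexity term of Theorem 3 is $O(mD^2)$, so that theorem is tight up to a factor $D$. Taking $m=n$ in (b) shows that full-batch sharpness may need exponentially many examples in $D$ to certify the network itself, although $k=O(D^2)$.

The table gives the resulting sample sizes at constant accuracy, up to logarithmic factors.

| Perturbation in the objective | Perturbed network | Network itself |
|---|---|---|
| Isotropic noise of norm $\rho$ | no dimension-free bound | no dimension-free bound |
| Worst case, full batch | at most $k^{12}$ | at least $e^{\Omega(\sqrt k)}$ |
| Worst case, batches of size $m$ | at most $k^{12}$ | between $\min\{m,e^{\Omega(\sqrt k)}\}$ and $(mk)^4$ |

## 5. Conclusions

Worst-case flatness relative to the weight norm gives generalization guarantees for ReLU networks of any width, with polynomial dependence on the depth. Full-batch flatness certifies a random neighbor of the network, and $m$-flatness certifies the network itself. Ranked by what a small objective value guarantees, small-$m$ SAM comes first and isotropic noise last. This answers both objections of Andriushchenko and Flammarion at the level of the objectives.

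The results have limits. The exponents are large and have not been optimized, so the bounds are not numerical certificates for present models. The dimension-free dependence on $m$ lies between $m$ and $m^4$. Finally, the theorems use the exact inner maximum, which practical SAM approximates by one gradient step. They do not say which networks that algorithm finds.

# Appendix

**Organization of the appendix.**

- App. A collects tools shared by the upper bounds.
- App. B proves Theorem 1.
- App. C proves Theorems 2 and 3.
- App. D proves Theorem 4.

Notation introduced in App. B, C or D is local to that section. As is customary, we do not discuss the measurability of suprema.

## A. Auxiliary Lemmas

We use Gaussian concentration in the following form: a 1-Lipschitz function $F$ of a standard Gaussian vector is at most $(\mathbb EF^2)^{1/2}+\sqrt{2\log n}$ with probability at least $1-1/n$.

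For each parameter $\theta$ and each finite family $J$ of examples, let $\mathcal W_\theta(J)$ be a set of predictors. Assume that this set can only grow when examples are removed from $J$. For a batch $I$ of $m$ examples, define

$$G_\theta(I)=\frac1m\sup\Big\{\sum_{i\in J}\ell_i(w'):\ J\subseteq I,\ w'\in\mathcal W_\theta(J)\Big\},$$

with $\sup\emptyset=0$. Let $\bar G_\theta$ be its expectation on a fresh batch, and let $\hat G_\theta$ be its average over the $m$-subsets of the training set.

**Lemma 5.** *Fix a prior $\pi$ on $\theta$. With probability at least $1-e^{-t}$, every law $q$ satisfies*

$$\mathbb E_q\bar G_\theta\le(1+\lambda)\,\mathbb E_q\hat G_\theta+\frac{4(\mathrm{KL}(q\|\pi)+t)}{\lambda n}.$$

*Proof.* Put $Z=mG_\theta(I)$, and let $Z_i$ be the same supremum restricted to $J\not\ni i$. If $(J,w')$ attains $Z$ up to $\epsilon$, then

$$0\le Z-Z_i\le\ell_i(w')\mathbf 1_{i\in J}+\epsilon .$$

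Letting $\epsilon\to0$ gives $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. A nonnegative function with these two properties is called self-bounding, and it satisfies $\log\mathbb Ee^{-\lambda Z}\le-(1-e^{-\lambda})\mathbb EZ$ (Boucheron et al., 2013, Theorem 6.12).

Let $n'=m\lfloor n/m\rfloor\ge n/2$. The statistic $n'\hat G_\theta$ is an average, over permutations of the sample, of sums of $\lfloor n/m\rfloor$ independent copies of $Z$. Jensen's inequality gives

$$\mathbb E\exp\big(n'[(1-e^{-\lambda})\bar G_\theta-\lambda\hat G_\theta]\big)\le1 .$$

Integrate over $\pi$ and apply Markov's inequality. Then use the change of measure $\mathbb E_qF\le\mathrm{KL}(q\|\pi)+\log\mathbb E_\pi e^F$ and the bound $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. ∎

For $m=1$ and $\mathcal W_\theta=\{\theta\}$, this is a standard PAC-Bayes bound.

**Lemma 6.** *Suppose that each $w$ in a given class has a law $q_w$ with $\mathrm{KL}(q_w\|\pi)\le\mathcal K$. Suppose also that for every fixed batch $I$, with probability at least $1-1/n$ over $\theta\sim q_w$:*

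1. *$w\in\mathcal W_\theta(I)$;*
2. *for every $J\subseteq I$, every $w'\in\mathcal W_\theta(J)$ has the same outputs on $J$ as some $w+\delta$ with $\|\delta\|\le\rho$.*

*Then with probability at least $1-e^{-t}$, every $w$ in the class satisfies*

$$L(w)\le(1+\lambda)L_m(w)+\frac{4(\mathcal K+t+1)}{\lambda n}.$$

*Proof.* Since losses are nonnegative, the two conditions place $G_\theta(I)$ between the loss of $w$ on $I$ and its worst-case loss on $I$. Thus $L(w)\le\mathbb E_{q_w}\bar G_\theta+1/n$ and $\mathbb E_{q_w}\hat G_\theta\le L_m(w)+1/n$. Apply Lemma 5. ∎

**Lemma 7.** *Run a sequential model $w'$ on some examples, and let $\Pi_l$ be the orthogonal projector onto the span of the vectors multiplied by $W'_l$. For any $w$, the matrices $W_l+(W'_l-W_l)\Pi_l$ give the same outputs as $w'$ on these examples.*

*Proof.* The new $l$-th matrix agrees with $W_l'$ on the range of $\Pi_l$. By induction on $l$, all products are unchanged. ∎

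We will combine this with the inequality $\|A\Pi\|_F\le\sqrt{\operatorname{rank}\Pi}\,\|A\|_{\rm op}$.

## B. Generalization from Full-Batch Sharpness

### B.1 Construction of the Perturbation

Set

$$\gamma=\frac{\rho}{100\sqrt D},\qquad r=\lceil B^2/\gamma^2\rceil,\qquad \Lambda=40R\sqrt r,$$

$$\bar r=600R^2rD+c,\qquad \tau=\frac{\rho}{4\Lambda(\sqrt{\bar r}+\sqrt{2\log n})}.$$

Call a hidden layer *wide* if it has at least $600R^2r$ neurons. The other hidden layers and the output layer are *narrow*.

**Auxiliary neurons.** In each wide layer, take the $2r+1$ neurons whose incoming and outgoing weights have the smallest total squared norm. Set those weights to zero and call these neurons *auxiliary*. The squared norm of this change, over all layers, is at most

$$\frac{2r+1}{600R^2r}\cdot2B^2\le\frac{\rho^2}{100}.$$

From now on, $W_l$ and $a_l$ refer only to the remaining, *ordinary*, neurons.

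**Splitting the matrices.** For a wide layer, let the columns of $U_l$ be the left singular vectors of $W_l$ with singular value above $\gamma$. There are at most $r$ of them. For a narrow layer, let $U_l=I$. In both cases put

$$V_l=U_l^\top W_l,\qquad E_l=W_l-U_lV_l .$$

Then $\|E_l\|_{\rm op}\le\gamma$, and $E_l=0$ in narrow layers. If $U_l$ has $r_l$ columns, then $\sum_lr_l\le\bar r$.

**The noisy computation.** With independent $g_l\sim\mathcal N(0,I_{r_l})$, define

$$z_l=V_l\bar a_{l-1}+\tau N_{l-1}g_l,\qquad a_l=\sigma(U_lz_l+E_l\bar a_{l-1}),\tag{1}$$

with output $z_D$. The scales are $N_0=2$ and

$$N_l=\begin{cases}\|z_l\|_1+4\gamma N_{l-1}+1&\text{if layer }l\text{ is wide},\\ \|\sigma(z_l)\|_1+1&\text{if layer }l\text{ is narrow}.\end{cases}$$

By induction, $\|\bar a_l\|\le N_l$ for all values of $z_1,\dots,z_l$.

**Realizing (1) in the given architecture.** In a wide layer, give the auxiliary neurons the preactivations $\pm z_{l,i}/(20R)$ for $i\le r_l$, and $8\gamma N_{l-1}/\Lambda$. Any others stay at zero. Then $N_l$ is the inner product of a fixed vector $\nu_l$ with the full activation vector of layer $l$, including its constant coordinate:

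- In a wide layer, the nonzero entries of $\nu_l$ are $20R$ (at most $2r$ times), $\Lambda/2$ and $1$.
- In a narrow hidden layer, all entries are $1$.
- For the input, the only nonzero entry is $2$, on the constant coordinate.

In each case $\|\nu_l\|\le\Lambda$. All the required preactivations in layer $l$ are therefore linear in the activations of layer $l-1$, with coefficients independent of $x$. So (1) is computed by a network $w+\delta$, where $\delta$ is an affine function of $g=(g_1,\dots,g_D)$. We let $Q_w$ be its law.

The constant part of $\delta$ consists of the zeroing, the rows $\pm V_l/(20R)$, and the rows $8\gamma\nu_{l-1}^\top/\Lambda$. Its norm is at most

$$\rho/10+\sqrt2\rho/20+8\gamma\sqrt D<\rho/2 .$$

The random part in layer $l$ is $\tau U_lg_l\nu_{l-1}^\top$ on the ordinary neurons and $\pm\tau g_l\nu_{l-1}^\top/(20R)$ on the auxiliary ones. Its total norm is at most $2\tau\Lambda\|g\|$, which is at most $\rho/2$ with probability at least $1-1/n$. Hence

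$$Q_w(\|\delta\|>\rho)\le\frac1n,\qquad \mathbb E_{\delta\sim Q_w}\frac1n\sum_i\ell_i(w+\delta)\le L_n(w)+\frac1n.\tag{2}$$

### B.2 A Short Description of the Conditional Means

The second equation in (1) defines $\bar a_{l-1}$ as a function of $x$ and $z_{<l}=(z_1,\dots,z_{l-1})$. Put $\mu_l(x,z_{<l})=V_l\bar a_{l-1}$. For fixed $x$, the law of $z=(z_1,\dots,z_D)$ is given by

$$z_l\mid z_{<l}\ \sim\ \mathcal N\big(\mu_l(x,z_{<l}),\ \tau^2N_{l-1}^2I\big).\tag{3}$$

The variance is a function of $z_{<l}$ that does not involve $w$. Any other mean maps define a randomized predictor through (3), with the same variances. Its loss on $(x,y)$ is $\mathbb E\,\ell(z_D,y)$.

We may assume $\lambda\ge1/n$, since Theorem 1 is trivial otherwise. Set

$$\alpha=\frac{\lambda}{4\sqrt{\log(2n)}},\qquad \varepsilon=\frac{\alpha\tau}{\sqrt D}.$$

**Lemma 8.** *There is a prior $\pi$ on mean maps such that every $w$ with $\|w\|\le B$ has a law $q_w$ with*

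$$\mathrm{KL}(q_w\|\pi)\le Ck^{12}\lambda^{-4}\log^6(2kn)$$

*and the following property. For every fixed $(x,z)$ with $\|x\|\le1$, with probability at least $1-1/n$ over $\hat\mu\sim q_w$, we have $\|\hat\mu_l-\mu_l\|\le\varepsilon N_{l-1}$ for all $l$.*

*Proof.* **Sampling.** Let $K=\lceil16200B^4/(\gamma\varepsilon)^2\rceil$ and $\beta=B\sqrt{2/K}$. Then $\beta\le\gamma\varepsilon/(90B)\le\gamma$ and $K>\bar r$.

Draw independent matrices $M_0,\dots,M_{D-1}$, each with $K$ rows. The entries of $M_0$ are i.i.d. $\mathcal N(0,1/K)$. For $l\ge1$, each row of $M_l$ is independently equal to $e_j^\top/\sqrt{Kp_j}$ with probability $p_j$. Here $p_j$ is proportional to the squared norm of column $j$ of $W_{l+1}$, or uniform if this matrix is zero.

We have $\mathbb EM_l^\top M_l\preceq I$. For $A\in\{E_{l+1},V_{l+1}\}$ and any fixed vector $a$,

$$\mathbb E\|A(M_l^\top M_l-I)a\|^2\le\beta^2\|a\|^2.\tag{4}$$

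Indeed, for $l=0$ the left side is $(\|A\|_F^2\|a\|^2+\|Aa\|^2)/K$. For $l\ge1$, the columns of $A$ are no longer than those of $W_{l+1}$. The estimate of $Aa$ is therefore unbiased, with variance at most

$$\frac1K\sum_{j:\,p_j>0}\frac{\|Ae_j\|^2a_j^2}{p_j}\le\frac{B^2\|a\|^2}{K}.$$

Keeping $(x,z)$ fixed, define $\hat a_0=\bar x$ and

$$\hat a_l=\big(\sigma(U_lz_l+E_lM_{l-1}^\top M_{l-1}\hat a_{l-1}),\,1\big),\qquad \mu^*_l=V_lM_{l-1}^\top M_{l-1}\hat a_{l-1}.$$

Let $\Delta_l=(\mathbb E\|\hat a_l-\bar a_l\|^2)^{1/2}$. We claim that $\Delta_l\le\beta N_l/\gamma$. For $l=0$ and for narrow layers, $\Delta_l=0$. For a wide layer, $\hat a_{l-1}$ is independent of $M_{l-1}$, so (4) and induction give

$$\Delta_l\le\gamma\Delta_{l-1}+\beta(N_{l-1}+\Delta_{l-1})\le3\beta N_{l-1}\le\beta N_l/\gamma .$$

In the same way,

$$(\mathbb E\|\mu_l^*-\mu_l\|^2)^{1/2}\le B\Delta_{l-1}+2\beta N_{l-1}\le\frac{3B\beta}\gamma N_{l-1}\le\frac{\varepsilon}{30}N_{l-1}.$$

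So for each $l$, the error exceeds $\varepsilon N_{l-1}/6$ with probability at most $0.04$.

**Rounding.** Put $s_l=M_l\hat a_l\in\mathbb R^K$. Let $\hat z_l=(z_l,1)$ in wide layers and $\hat z_l=(\sigma(z_l),1)$ in narrow ones, so that $\|\hat z_l\|\le N_l$. For $l\ge1$ we have $M_l\sigma(v)=\sigma(M_lv)$ for every $v$. Hence

$$s_l=\sigma(F_l\hat z_l+\gamma G_ls_{l-1}),\qquad \mu_l^*=\gamma H_ls_{l-1},$$

where

$$F_l=M_l\begin{pmatrix}U_l&0\\0&1\end{pmatrix},\qquad G_l=\frac1\gamma M_l\begin{pmatrix}E_l\\0\end{pmatrix}M_{l-1}^\top,\qquad H_l=\frac1\gamma V_lM_{l-1}^\top .$$

These matrices have at most $K$ rows and $K$ columns. Their squared Frobenius norms, together with $\|s_0\|^2$, have total expectation at most $\bar r+D+r+2\le4\bar r$. With probability at least $0.95$, all these norms are therefore at most $T=9\sqrt{\bar r}$.

Round the entries of $F_l,G_l,H_l$ toward zero to multiples of $\vartheta$. If one of the matrices has norm above $T$, store zeros instead. On the event above, each matrix moves by at most $K\vartheta$.

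Divide the recursion by $N_l$, and note that $\gamma N_{l-1}/N_l\le1$ whenever $G_l\ne0$. Induction gives $\|s_l\|/N_l\le(2T)^{l+1}$. It also shows that rounding changes each of $s_l/N_l$ and $\mu_l^*/(\gamma N_{l-1})$ by at most $K\vartheta(4T)^{l+1}$.

Choose $\vartheta$ so that $K\vartheta(4T)^{D+1}=\varepsilon/(6\gamma)$. Since $\varepsilon/\gamma\ge K^{-1/2}$, each entry takes $O(D\log K)$ bits. For each $l$, the rounded map is within $\varepsilon N_{l-1}/3$ of $\mu_l$ with probability at least $0.9$.

**Boosting the confidence.** We apply the usual median trick to $u=\lceil4\log(Dn)\rceil$ independent copies. At each $(x,z_{<l})$, define $\hat\mu_l$ as the value, among the $u$ copies, around which the smallest ball contains more than half of the values.

Suppose that more than half of the values are within $\varepsilon N_{l-1}/3$ of $\mu_l$. Then the chosen ball has radius at most $2\varepsilon N_{l-1}/3$ and contains one of them, so $\|\hat\mu_l-\mu_l\|\le\varepsilon N_{l-1}$. By Hoeffding's inequality, this fails for some $l$ with probability at most $De^{-0.32u}\le1/n$.

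**The prior.** The maps $\hat\mu$ are determined by the $u$ copies of $M_0$ and by a finite description, which lists the $r_l$ and the rounded matrices. Under $\pi$, let the copies of $M_0$ have the same Gaussian law as above, and let the description be uniform and independent of them. The divergence is then at most the logarithm of the number of descriptions, which is $O(uD^2K^2\log K)$.

Finally, $B^2/\gamma^2\le Ck$, $\Lambda^2\le Ck^2/D$ and $\bar r\le Ck^2$. These give

$$K\le \frac{Ck^6\log^2(2n)}{D\lambda^2},$$

and the stated bound follows. ∎

### B.3 Proof of Theorem 1

The next lemma is the likelihood-ratio estimate familiar from the Gaussian mechanism in differential privacy.

**Lemma 9.** *Let $\mathbb P,\mathbb P'$ be two laws of the form (3) whose mean maps satisfy $\|\mu_l-\mu'_l\|\le\varepsilon N_{l-1}$ everywhere. For every function $F$ with values in $[0,1]$,*

$$\mathbb E_{\mathbb P}F\le(1+\lambda)\mathbb E_{\mathbb P'}F+1/n .$$

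*Proof.* Put $v_l=(\mu_l-\mu_l')/(\tau N_{l-1})$. This vector depends only on the past, and $\|v_l\|^2\le\alpha^2/D$. Under $\mathbb P$, the log-likelihood ratio is

$$\sum_l\langle v_l,g_l\rangle+\frac12\sum_l\|v_l\|^2 .$$

The first sum is subgaussian with variance parameter $\alpha^2$. Outside an event of $\mathbb P$-probability $1/n$, the log-likelihood ratio is thus at most $\alpha\sqrt{2\log n}+\alpha^2/2\le\log(1+\lambda)$. ∎

Fix $(x,y)$ and $\hat\mu$. Define $\tilde\mu_l$ to equal $\hat\mu_l$ where $\|\hat\mu_l-\mu_l\|\le\varepsilon N_{l-1}$, and $\mu_l$ elsewhere. Let $\mathbb P,\hat{\mathbb P},\tilde{\mathbb P}$ be the laws (3) for $\mu,\hat\mu,\tilde\mu$. Let $\mathcal B$ be the set of $z$ at which $\tilde\mu_l\ne\hat\mu_l$ for some $l$.

The densities of $\hat{\mathbb P}$ and $\tilde{\mathbb P}$ agree outside $\mathcal B$. By Lemma 9,

$$\mathrm{TV}(\hat{\mathbb P},\tilde{\mathbb P})\le\tilde{\mathbb P}(\mathcal B)\le2\mathbb P(\mathcal B)+1/n .$$

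The law $\mathbb P$ does not depend on $\hat\mu$. So Lemma 8 and Fubini's theorem bound the expectation of this distance over $\hat\mu\sim q_w$ by $3/n$.

Write $\ell_\mu$ and $\ell_{\hat\mu}$ for the losses of the two randomized predictors on $(x,y)$. Applying Lemma 9 to $\mathbb P$ and $\tilde{\mathbb P}$ in both directions gives

$$\ell_\mu\le(1+\lambda)\mathbb E_{q_w}\ell_{\hat\mu}+\frac7n,\qquad \mathbb E_{q_w}\ell_{\hat\mu}\le(1+\lambda)\ell_\mu+\frac4n .$$

By construction, $\ell_\mu=\mathbb E_{\delta\sim Q_w}\ell(f_{w+\delta}(x),y)$. Average the first inequality over the test distribution and the second over the training set. Connect the two by Lemma 5 with $m=1$, and then use (2). This yields

$$\mathbb E_{\delta\sim Q_w}L(w+\delta)\le(1+\lambda)^3L_n(w)+C\,\frac{\mathrm{KL}(q_w\|\pi)+t+1}{\lambda n}.$$

Inserting Lemma 8 and replacing $\lambda$ by $\lambda/7$ proves the theorem. ∎

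## C. Generalization from $m$-Sharpness

For a large absolute constant $C_*$, fixed in Lemma 12, set

$$\varepsilon=\frac{\rho}{C_*\sqrt D},\qquad s=\frac{\varepsilon}{\sqrt m},\qquad r=c\lceil B^2/s^2\rceil,\qquad \kappa=\frac{s^2}{12r^2},\qquad h=rm+m^2+1 .$$

Then $\max\{m,D,c\}\le r\le2C_*^2mk$ and $h\kappa\le s^2/4$. The constants in Lemmas 10 and 11 do not depend on $C_*$.

### C.1 The Sketch of a Network

**Rounding.** Round the singular values of $W_l$ down to multiples of $s$. At most $r$ remain nonzero. After padding with zero columns, the result can be written as $U_lS_l^{-1}V_l^\top$, where:

- $S_l$ is an $r\times r$ diagonal matrix whose entries are multiples of $s$ in $[s,B]$;
- the nonzero columns of $U_lS_l^{-1}$ are orthonormal, and so are those of $V_lS_l^{-1}$;
- $\|U_l\|_F$ and $\|V_l\|_F$ are at most $\|W_l\|_F$.

Neuron $j$ of hidden layer $l$ is described by $\omega_j=(u_j,v_j)\in\mathbb R^{2r}$, where $u_j$ is row $j$ of $U_l$ and $v_j$ is row $j$ of $V_{l+1}$. The sum of the $\|\omega_j\|^2$ is at most $B^2$ in each layer and at most $2B^2$ overall. The last row of $V_{l+1}$ corresponds to the constant coordinate, and we call it the bias row.

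We make three further changes.

1. With $\eta=1/(8\sqrt r)$, round each nonzero $\|\omega_j\|$ down to an integer power of $1+\eta$. Move its direction to the nearest point of a fixed $\eta$-net of the sphere, of size at most $(3/\eta)^{2r}$.
2. Call a neuron *heavy* if $\|\omega_j\|^2>\kappa$, and *light* otherwise. In each hidden layer, set $h$ light vectors to zero and call these neurons the *reserve*. If there are fewer than $h$ light neurons, set them all to zero and call the layer *small*.
3. Round the entries of $U_D$ and of the bias rows of $V_2,\dots,V_D$ toward zero to multiples of $s/(4r)$.

These steps move each factor by at most $s/4+s/2+s/4=s$ in Frobenius norm, and they leave $V_1$ unchanged. Keep the names $U_l,V_l$ for the new factors and put $W_l^\circ=U_lS_l^{-1}V_l^\top$. Then

$$\|U_lS_l^{-1}\|_{\rm op}\le2,\qquad\|V_lS_l^{-1}\|_{\rm op}\le2,\qquad\|W_l-W_l^\circ\|_{\rm op}\le4s.\tag{5}$$

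**Test functions.** For $Y\in\mathbb R^{m\times m}$, $b\in\mathbb R^m$ and $v\in\mathbb R^r$, define the moments

$$\Phi_Y(b,v)=(v\alpha^\top,\ \alpha\alpha^\top)\in\mathbb R^{h-1},\qquad\text{where }\alpha=\sigma(Yb).$$

This map is positively homogeneous of degree two. A *test function* is a function of $\omega=(u,v)$ of the form

$$g(\omega)=\sup_{\delta\in\mathbb R^m}\big[\varphi(Tu+\delta,v)-(\zeta+3)\|\delta\|^2\big].\tag{6}$$

Here $\zeta\ge0$, the matrix $T\in\mathbb R^{m\times r}$ has $\|T\|_{\rm op}\le2$, and $\varphi=\langle\Theta,\Phi_Y\rangle$ for some $\Theta$ and $Y$ such that $|\varphi(b,v)|\le\|b\|^2+\|v\|^2$ everywhere.

The bracket in (6) is at most $8\|\omega\|^2-\|\delta\|^2$, and at $\delta=0$ it is at least $-4\|\omega\|^2$. Hence $|g(\omega)|\le8\|\omega\|^2$, and the maximizers form a nonempty compact subset of $\{\|\delta\|^2\le12\|\omega\|^2\}$. The function $g$ is also positively homogeneous of degree two.

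**Lemma 10.** *Let $M=\sum_{j\ \rm light}\|\omega_j\|^2$ in some hidden layer. There are $K=\lceil M/\kappa\rceil$ net points $\xi_1,\dots,\xi_K$ such that every test function satisfies*

$$\Big|\sum_{j\ \rm light}g(\omega_j)-\kappa\sum_{i=1}^Kg(\xi_i)\Big|\le C_0\varepsilon^2,$$

*where $C_0$ is an absolute constant.*

*Proof.* We first show that the sets $\{g>a\}$, over all test functions $g$ and all real $a$, have VC dimension $O(m^2r)$.

Among the maximizers in (6), choose $\delta^*$ so that $Y(Tu+\delta^*)$ has as many zero coordinates as possible. Let $\mathcal V$ be the affine subspace on which those coordinates vanish. On $\mathcal V$, as long as the other coordinates keep their signs, the bracket equals a quadratic polynomial $q$. So $\delta^*$ is a stationary point of $q$ on $\mathcal V$.

It is the only one. Otherwise $q$ would be constant on a line in $\mathcal V$ through $\delta^*$. The maximizers are bounded, so following this line would lead to a maximizer with one more zero coordinate.

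Consequently, $\delta^*$ is obtained from a nonsingular Lagrange system of size at most $2m$. The system is specified by the set of positive coordinates and by an independent subset of the constraints. By Cramer's rule, $\delta^*$ is one of at most $4^m$ rational functions of degree $O(m)$ in $\omega$ and the parameters.

The condition $g(\omega)>a$ holds exactly when one of these candidates is defined and makes the bracket exceed $a$. After splitting according to the $2^m$ sign patterns at each candidate, this is a Boolean formula in $2^{O(m)}$ polynomial inequalities of degree $O(m)$. It has $O(mr)$ real parameters, namely $Y,T,\Theta,\zeta,a$.

A class defined by a Boolean formula in $n_1$ polynomial inequalities of degree at most $n_2$, with $n_3$ real parameters, has VC dimension at most $2n_3\log_2(8en_1n_2)$ (Goldberg and Jerrum, 1995). This proves the claim.

The case $M=0$ is trivial. Otherwise, draw the $\xi_i$ independently, taking the direction of a light $\omega_j$ with probability $\|\omega_j\|^2/M$. For a class of sets of VC dimension $H$, the expected uniform deviation of the empirical measure is at most $C\sqrt{H/K}$ (Vershynin, 2018, Theorem 8.3.23). On the sphere $|g|\le8$, so we can integrate this bound over $a\in[-8,8]$. Since $|M-\kappa K|\le\kappa$ and $M\le rs^2$, some sample has error at most

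$$CM\sqrt{m^2r/K}+8\kappa\le C\sqrt{M\kappa m^2r}+8\kappa\le Cms^2=C\varepsilon^2 .\qquad∎$$

**The sketch.** For each $w$, fix one outcome of the construction above. The *sketch* of $w$ consists of the matrices $S_l$, the matrix $U_D$, the bias rows of $V_2,\dots,V_D$, and the following data for each hidden layer:

- whether the layer is small;
- the list of its heavy vectors;
- the points given by Lemma 10.

The lists contain $O(B^2/\kappa+D)=O(r^3)$ vectors in total, and each takes $O(r\log r)$ bits. The other data take $O(r^2\log r)$ bits. There are thus at most $\exp(Cr^4\log r)$ sketches.

### C.2 Reproducing One Layer

**Lemma 11.** *Let $(u_j,v_j)_j$ and $(u'_j,v'_j)_j$ be corresponding hidden layers of two networks with the same sketch. Let $Y\in\mathbb R^{m\times m}$, $\|T\|_{\rm op}\le2$ and $\sum_j\|\delta'_j\|^2\le16\varepsilon^2$. Then there are vectors $\delta_j$ and $\tilde v_j$ with*

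$$\sum_j\big(\|\delta_j\|^2+\|\tilde v_j-v_j\|^2\big)\le C\varepsilon^2$$

*such that $\alpha_j=\sigma(Y(Tu_j+\delta_j))$ and $\alpha'_j=\sigma(Y(Tu'_j+\delta'_j))$ satisfy*

$$\sum_j\tilde v_j\alpha_j^\top=\sum_jv'_j\alpha_j'^\top,\qquad\sum_j\alpha_j\alpha_j^\top\succeq\sum_j\alpha'_j\alpha_j'^\top .$$

*Proof.* The heavy vectors of the two layers agree up to order, so we match them and copy their $\delta'_j$. If the layer is small, all other vectors are zero and can be matched in the same way. Assume now that the layer has a reserve. It remains to reproduce

$$\Phi'=\sum_{j\ \rm light}\Phi_Y(Tu_j'+\delta'_j,v_j').$$

**A convex relaxation.** Let

$$\mathcal A=\operatorname{conv}\{\pm\Phi_Y(b,v):\|b\|^2+\|v\|^2\le1\}.$$

For each light neuron of the first network outside the reserve, let

$$\mathcal C_j=\big\{\big(\Phi_Y(Tu_j+\delta,v_j),\|\delta\|^2\big):\ \|\delta\|^2\le12\|\omega_j\|^2\big\}\subset\mathbb R^h .$$

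With $C_1=2C_0+48$, we claim that

$$(\Phi',16\varepsilon^2)\ \in\ \sum_j\operatorname{conv}\mathcal C_j+\big(C_1\varepsilon^2\mathcal A\times[0,\infty)\big).\tag{7}$$

The right side is closed and convex. If (7) fails, separation gives $\varphi=\langle\Theta,\Phi_Y\rangle$ and $\zeta\ge0$ such that

$$\langle\Theta,\Phi'\rangle-16\zeta\varepsilon^2>\sum_j\max_{\|\delta\|^2\le12\|\omega_j\|^2}\big[\varphi(Tu_j+\delta,v_j)-\zeta\|\delta\|^2\big]+C_1\varepsilon^2\|\varphi\|,\tag{8}$$

where $\|\varphi\|$ is the maximum of $|\varphi|$ on the unit ball.

This is impossible if $\|\varphi\|=0$, so rescale to $\|\varphi\|=1$. Then (6) defines a test function $g$. Its definition, followed by Lemma 10 for both layers, gives

$$\langle\Theta,\Phi'\rangle\le\sum_{j\ \rm light}g(\omega'_j)+16(\zeta+3)\varepsilon^2\le\sum_{j\ \rm light}g(\omega_j)+16\zeta\varepsilon^2+C_1\varepsilon^2 .$$

Reserve neurons contribute $g(0)=0$. Every other $g(\omega_j)$ is at most the corresponding maximum in (8). This contradiction proves (7).

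**Removing the convex hulls.** The Shapley–Folkman lemma states that a point of $\sum_j\operatorname{conv}\mathcal C_j\subset\mathbb R^h$ has a representation in which all but at most $h$ summands lie in $\mathcal C_j$ itself. Those summands define vectors $\delta_j$. For the exceptional indices, take $\delta_j=0$. Then $\sum_j\|\delta_j\|^2\le16\varepsilon^2$.

The first component of every point of $\mathcal C_j$ lies in $32\kappa\mathcal A$. The exceptional indices therefore create an error in $64h\kappa\mathcal A\subseteq16\varepsilon^2\mathcal A$. Hence

$$\Phi'-\sum_j\Phi_Y(Tu_j+\delta_j,v_j)\in(C_1+16)\varepsilon^2\mathcal A .$$

By Carathéodory's theorem in $\mathbb R^{h-1}$ and homogeneity, this residual equals $\sum_{i=1}^h\pm\Phi_Y(b_i,v_i^*)$ for some vectors with

$$\sum_i\big(\|b_i\|^2+\|v_i^*\|^2\big)\le(C_1+16)\varepsilon^2 .$$

Give the $i$-th reserve neuron $\delta=b_i$ and $\tilde v=\pm v_i^*$, with the same sign as in this sum. Keep $\tilde v_j=v_j$ for all other neurons. The first moment now matches exactly. In the second moment, each term $\pm\alpha\alpha^\top$ of the residual has been replaced by $\alpha\alpha^\top$, which gives the stated inequality. ∎

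### C.3 Reproducing the Whole Network

For a family $J$ of examples, let $\Pi_J$ be the orthogonal projector onto the span of $\{\bar x_i:i\in J\}$.

**Lemma 12.** *Let $|J|\le m$. Suppose that $w$ and $w'$ have the same sketch and that $\|\Pi_J(V_1'-V_1)\|_F\le2\varepsilon$. If $C_*$ is large enough, some $w+\delta$ with $\|\delta\|\le\rho$ has the same outputs on $J$ as $w'$.*

*Proof.* The empty case is trivial. Otherwise, repeat examples so that $|J|=m$. Let $A'_l$ be the matrix whose columns are the vectors $\bar a_l$ computed on $J$ by the original, unrounded network $w'$.

We build matrices $\tilde W_l$, with activation matrices $\tilde A_l$, and matrices $\tilde V_l$ such that

$$\tilde V_l^\top\tilde A_{l-1}=V_l'^\top A'_{l-1},\qquad\tilde A_{l-1}^\top\tilde A_{l-1}\succeq A_{l-1}'^\top A'_{l-1},\qquad\|\tilde V_l-V_l\|_F\le C\varepsilon.\tag{9}$$

For $l=1$ the inputs agree, and we take $\tilde V_1=V_1+\Pi_J(V_1'-V_1)$.

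Assume (9) at layer $l$, and let $Y=(A_{l-1}'^\top A'_{l-1})^{1/2}$. Polar decomposition gives $A'_{l-1}=OY$ with $\|O\|_{\rm op}\le1$. The matrix inequality in (9) gives $Y=\tilde O^\top\tilde A_{l-1}$ with $\|\tilde O\|_{\rm op}\le1$. Put

$$T=O^\top V_l'S_l^{-1},\qquad\Delta'=(W'_l-W_l'^\circ)\,O .$$

By (5), $\|T\|_{\rm op}\le2$ and $\|\Delta'\|_F\le4s\sqrt m=4\varepsilon$. For a matrix $\Delta$ to be chosen, define

$$\tilde W_l=U_lS_l^{-1}\tilde V_l^\top+\Delta\tilde O^\top .$$

The preactivations of the two networks are then

$$W_l'A'_{l-1}=(U'_lT^\top+\Delta')Y,\qquad\tilde W_l\tilde A_{l-1}=(U_lT^\top+\Delta)Y .$$

If $l=D$, then $U_D=U_D'$, and the choice $\Delta=\Delta'$ makes the outputs equal.

If $l<D$, apply Lemma 11 to the rows $\delta'_j$ of $\Delta'$. Let $\Delta$ have rows $\delta_j$. Let $\tilde V_{l+1}$ have rows $\tilde v_j$, followed by the common bias row. The constant coordinate contributes equally to both networks, so Lemma 11 gives (9) at layer $l+1$. The constant in (9) does not grow with $l$, because the bounds on $T$ and $\Delta'$ involve only $w'$.

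In both cases,

$$\|\tilde W_l-W_l^\circ\|_F\le2\|\tilde V_l-V_l\|_F+\|\Delta\|_F\le C\varepsilon .$$

By Lemma 7, we may replace $\tilde W_l$ by $W_l+(\tilde W_l-W_l)\Pi_l$, where $\Pi_l$ has rank at most $m$. By (5), this matrix is within $C\varepsilon+4s\sqrt m\le C\varepsilon$ of $W_l$. The total perturbation has norm at most $C\varepsilon\sqrt D$, which is at most $\rho$ when $C_*\ge C$. ∎

### C.4 Proof of Theorem 2

Let $\theta=(\mathsf s,\hat V)$ consist of a sketch and a $(d+1)\times r$ matrix. Define

$$\mathcal W_\theta(J)=\big\{w':\ \|w'\|\le B,\ w'\text{ has sketch }\mathsf s,\ \|\Pi_J(V_1'-\hat V)\|_F\le\varepsilon\big\}.$$

This set grows when examples are removed from $J$.

Put $\tau=\varepsilon/(\sqrt{mr}+\sqrt{2\log n})$. Under the prior, $\mathsf s$ is uniform and $\hat V$ has independent $\mathcal N(0,\tau^2)$ entries. Under $q_w$, $\mathsf s$ is the sketch of $w$ and $\hat V\sim\mathcal N(V_1,\tau^2I)$. Then

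$$\mathrm{KL}(q_w\|\pi)\le Cr^4\log r+\frac{B^2}{2\tau^2}\le C(mk)^4\log(2kn).$$

For a fixed batch $I$, Gaussian concentration gives $\|\Pi_I(V_1-\hat V)\|_F\le\varepsilon$ with probability at least $1-1/n$. On this event, the first condition of Lemma 6 holds. The second follows from the triangle inequality and Lemma 12. Lemma 6 now gives the theorem. ∎

### C.5 Proof of Theorem 3

Here let $\Pi_J$ project onto the span of the vectors that $W_1$ multiplies on the examples in $J$. These vectors do not depend on the weights. Define

$$\|w\|_J^2=\|W_1\Pi_J\|_F^2+mP\sum_{l\ge2}\|W_l\|_{\rm op}^2,\qquad\mathcal W_\theta(J)=\{w':\|w'-\theta\|_J\le\rho/2\}.$$

A standard Gaussian $a\times b$ matrix has expected squared operator norm at most $(\sqrt a+\sqrt b)^2+1\le3(a+b)$. For a batch $I$ and a standard Gaussian parameter vector $g$, this gives $\mathbb E\|g\|_I^2\le3mPN$. The map $g\mapsto\|g\|_I$ is $\sqrt{mP}$-Lipschitz.

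Take $\pi=\mathcal N(w_0,\tau^2I)$ and $q_w=\mathcal N(w,\tau^2I)$, with

$$\tau=\frac{\rho}{2\sqrt{mP}\,(\sqrt{3N}+\sqrt{2\log n})}.$$

With probability at least $1-1/n$, we have $w\in\mathcal W_\theta(I)$. On this event, every $w'\in\mathcal W_\theta(J)$ with $J\subseteq I$ satisfies $\|w'-w\|_J\le\rho$. The projectors in Lemma 7 have rank at most $mP$, so that lemma reproduces $w'$ on $J$ with a perturbation of norm at most $\rho$. Finally,

$$\mathrm{KL}(q_w\|\pi)\le \frac{B^2}{2\tau^2}\le CmP(N+\log n)R^2,$$

and Lemma 6 applies. ∎

## D. Proof of the Lower Bounds

In both parts, $x$ is uniform on the standard basis of $\mathbb R^d$ with $d\ge100n^2$. The training inputs are distinct with probability at least $0.99$, and we work on that event.

**Proof of Theorem 4(a).** Let $y$ be a uniform sign independent of $x$, so that every predictor has test error at least $1/2$. Take the weights $(B/\sqrt n)\sum_iy_ix_i$ and zero bias. Every training example has margin $B/\sqrt n$. The noise adds a Gaussian of variance $2\rho^2/(d+1)$ to each output. By Chebyshev's inequality, the expected training error is at most $2n\rho^2/(B^2d)\le0.01$. ∎

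This example also shows that Theorem 1 needs the biases. If the bias is not perturbed, misclassifying $j$ training examples costs a squared norm of at least $jB^2/n$. The worst-case training error is then at most $1/R^2$, for every $n$.

**Proof of Theorem 4(b).** Let $y=1$ always. Consider the network

$$a_1=\sigma(1+\langle u,x\rangle),\qquad a_{l+1}=\sigma(2a_l-1)\quad(1\le l\le D-3),$$

$$f_w(x)=\sigma(a_{D-2}-1)+\sigma(1-a_{D-2})-\tfrac12 .$$

Put $K=\lceil4/\varepsilon\rceil$ and $\Delta=\sqrt{D/n}/K$. Split the training examples into $K$ groups, each of size at most $\lceil n/K\rceil$. Set $\langle u,x_i\rangle=j\Delta$ for the examples in group $j$, and set all other coordinates of $u$ to zero. Then $\|u\|^2\le D$ and $\|w\|^2\le6D$.

On an unseen input, $a_1=\dots=a_{D-2}=1$ and $f_w(x)=-1/2$. Hence $L(w)\ge1-n/d\ge0.99$.

**The effect of a perturbation.** Fix a perturbation of norm at most $1/20$, and let $\delta_u$ be its component on $u$. Each parameter moves by at most $0.05$. In the perturbed network:

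- if $a_{D-2}=0$, the output is at least $0.95^2-0.55>0$;
- if $a_{D-2}\ge3$, the output is at least $0.95\cdot1.8-0.55>0$.

An error therefore requires $0<a_{D-2}<3$. Since $a_l=0$ forces $a_{l+1}=0$ along the chain, all earlier neurons are active in that case. Then $a_{D-2}$ is a fixed affine function of $\langle u+\delta_u,x\rangle$, with slope at least $1.95^{D-3}$.

It follows that, on all misclassified examples, $\langle u+\delta_u,x\rangle$ lies in a single interval of length at most $3\cdot1.95^{3-D}$. For small $c_0$, this length is less than $\Delta/3$, because $n\le c_0\varepsilon^33^D$ and $1.95^2>3$.

At most $9\rho^2/\Delta^2$ training examples have $|\langle\delta_u,x_i\rangle|>\Delta/3$. For all other misclassified training examples, $\langle u,x_i\rangle$ lies in an interval of length less than $\Delta$. These examples thus belong to a single group.

**Averaging over batches.** In a uniformly random batch of size $m$, each group count has mean at most $m(1/K+1/n)$, and the variances of the counts sum to at most $m$. The largest count therefore has expectation at most $m(1/K+1/n)+\sqrt m$. Consequently,

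$$L_m(w)\le\frac1K+\frac2{\sqrt m}+\frac{9K^2n}{400\,mD}\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon4=\varepsilon,$$

where we used $m\ge16/\varepsilon^2$ and $n\le c_0\varepsilon^3mD$ with $c_0$ small enough. ∎
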